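# HOW MANY INFERENCE STEPS LINEAR MCPC NEEDS TO GENERALIZE OPTIMALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo predictive coding (MCPC) can avoid memorization because its sampler is biased. We ask how good this regularizer can be made, and at what cost in inference. We study the linear–Gaussian coder on spiked Gaussian data, under the expected learning flow from a small start aligned with the data's eigenvectors. We optimize over all linear samplers that are centred at the posterior mean and have preset coefficients. The score is the worst-case excess held-out loss of a non-memorizing network, divided by that of optimal eigenvalue shrinkage. Let $n$ be the dimension, $N$ the data size and $\kappa\ge2$ a bound on the top data eigenvalue. In high dimension, as $N/n$ grows, a bounded score takes order $\sqrt\kappa\log(N/n)$ sequential inference steps. The best score then stays at $3$ for training to convergence, and at $9/8$ with early stopping, until the number of steps reaches order $\sqrt\kappa\,(N/n)^{1/4}$. We find the exact slope at which it leaves each plateau, and construct a sampler with at most $\sqrt\kappa\,(N/n)^{1/4}$ steps and score $1$. The constant-step Langevin chain, trained to convergence, scores at least $1+2\kappa^2$ at every length.

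## 1 INTRODUCTION

MCPC (Oliviers et al., 2024) trains a generative network by Hebbian updates on sampled latent states. *Why MCPC generalizes* (Anonymous, 2027), which we call the source, shows that in a linear coder the covariance of those states acts as a ridge. A discretized Langevin chain spreads more than the posterior does, and the excess can erase the directions that come from finite-sample noise. The source recommends stopping early or using enough data. It also observes that prevention costs likelihood. It does not say how much of that cost a better sampler could remove.

**Three questions.**
**Q1** How far is the constant-step chain from the best held-out loss? (§§3.2–3.3)
**Q2** What is the best loss that $K$ inference steps allow, with or without early stopping? (§3.4)
**Q3** Can a sampler's bias alone reach the optimum? (§3.5)

**The idea.** Put $\gamma=n/N$. To erase the noise, the sampler must inflate the posterior variance by a fraction of about $2\sqrt\gamma$ in the flattest direction. A strong signal is best learned with almost no inflation. The ideal inflation passes from one value to the other over a range of precisions of width about $\sqrt\gamma$. The inflation of a $K$-step linear sampler is a polynomial. If it is small on $[1,\kappa]$, it cannot change much over a range narrower than $\kappa/K^2$. The two widths match at $K\approx\sqrt\kappa\,\gamma^{-1/4}$.

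**Our contribution.** All results hold under the assumptions of §3.1, for small $\gamma$. (i) A non-memorizing constant-step chain, trained to convergence, loses a factor of at least $1+2\kappa^2$ as $\gamma\to0$ (Q1). (ii) We prove matching upper and lower bounds over all linear samplers, with two thresholds $K_0\asymp\sqrt\kappa\log(1/\gamma)$ and $K_1=\sqrt{\kappa-1}\,\gamma^{-1/4}$ (Table 1, Q2). (iii) An explicit sampler reaches the optimal worst-case loss without early stopping (Q3).

Table 1: **Best worst-case loss with $K$ steps**, relative to optimal shrinkage, as $\gamma\to0$.

| steps | trained to convergence | best stopping time |
|---|---|---|
| $K_0-K\gg\sqrt\kappa$ | $\infty$ | $\infty$ |
| $K-K_0\gg\sqrt\kappa$ and $K\ll K_1$ | $3$ | $9/8$ |
| $K=tK_1$, $t>0$ small | $3-16\sqrt2\,t+O(t^2)$ | $\frac98(1-\sqrt2\,t)+O(t^2)$ |
| $K\ge K_1$ | $1$ | $1$ |

**Known, and new.** The optimal shrinker is due to Donoho, Gavish and Johnstone (2018), and its small-$\gamma$ scaling to Donoho and Feldman (2022). In square matrix denoising, tuned soft and hard thresholds lose factors $3$ and $3/2$ (Gavish and Donoho, 2014). Our plateau at $3$ is their soft-threshold constant. Polynomial methods sample Gaussians in $\sqrt\kappa$ steps up to logarithms (Fox and Parker, 2017; Chewi et al., 2023), and $K_0$ is a form of that classical bound. New here are the second threshold $K_1$, the proof that no linear sampler beats either plateau before that scale, the slopes, and the samplers that attain them.

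## 2 MODEL AND ALGORITHM

### 2.1 The coder and its learning flow

The coder is $y=Wz+\xi$ with standard Gaussian $z\in\mathbb R^m$ and $\xi\in\mathbb R^n$. Its posterior is $\mathcal N(m_y,H^{-1})$ with $H=I+W^\top W$. The energy gradient at $z$ is $H(z-m_y)$.

Let $(c_j,\mathbf u_j)$ be the top $m$ eigenpairs of the sample covariance. Call $W$ *aligned* if the $\mathbf u_j$ are its left singular vectors, and let $s_j$ be its singular values. Suppose the sampled latents have mean $m_y$ and covariance $\phi(H)$. The source's Theorem 3.3(i) shows that the expected Hebbian flow keeps $W$ aligned and, at unit learning rate, reads

$$\dot s_j=s_j\,\frac{c_j-g(\lambda_j)}{\lambda_j^2},\qquad \lambda_j=1+s_j^2,\qquad g(\lambda)=\lambda^2\phi(\lambda).\tag{1}$$

Here $\lambda_j$ is both a posterior precision and the model's variance along $\mathbf u_j$.

### 2.2 Linear samplers and stopping

A *$K$-step linear sampler* builds deviations $d=z-m_y$. Each is a linear combination of independent standard Gaussian vectors and of gradients $Hd'$ at earlier deviations. Any number of gradients may be computed in parallel, in at most $K$ sequential rounds. The coefficients are scalars. They may be random and may depend on $\gamma$ and $\kappa$, but not on $W$, $y$ or the noise. The update averages over any of the states, with preset nonnegative weights. We assume the resulting covariance is finite and not identically zero.

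This covers unadjusted Langevin, underdamped and Hamiltonian chains started at $m_y$, with any preset schedule, temperature, window and chain count.

**Lemma 2.1** (The available ridges)**.** The ridges $\phi$ of $K$-step linear samplers are exactly the nonzero polynomials of degree at most $2K$ that are nonnegative on $\mathbb R$.

Weight decay adds a positive constant to $\phi$, so it is covered too.

**Lemma 2.2** (Stopping is a threshold)**.** Start each mode at $s_0\to0$ and stop at a time whose ratio to $\log(1/s_0)$ tends to $\tau\in[0,\infty]$. Put $c_{\rm thr}=g(1)+1/\tau$. If $c_j\ne c_{\rm thr}$, then $\lambda_j\to\hat\lambda(c_j)$, where

$$\hat\lambda(c)=1\ \text{ for }c\le c_{\rm thr},\qquad \hat\lambda(c)=\min\{\lambda\ge1:g(\lambda)=c\}\ \text{ for }c>c_{\rm thr}.$$

A *scheme* is a pair $(\phi,c_{\rm thr})$ with $c_{\rm thr}\ge g(1)$. Training to convergence is the case $c_{\rm thr}=g(1)$.

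### 2.3 What generalization and memorization mean here

The data are $\mathcal N(0,\Sigma)$, where $\Sigma-I$ has $r\le m$ distinct positive eigenvalues $\theta_i$ and is otherwise zero. Let $n/N\to\gamma$ with $r$ and $m$ fixed, and write $a=\sqrt\gamma$. For a spike $\theta>a$, the sample eigenvalue and the population variance $\mathbf u^\top\Sigma\mathbf u$ along its sample eigenvector converge almost surely to

$$c(\theta)=(1+\theta)(1+\gamma/\theta),\qquad \mu(\theta)=\frac{c(\theta)}{(1+\gamma/\theta)^2}.$$

The largest remaining eigenvalue converges to $c_{\rm edge}=(1+a)^2$ (Baik and Silverstein, 2006; Paul, 2007). Following the source, a scheme is *non-memorizing* if $c_{\rm thr}>c_{\rm edge}$. It then learns none of the remaining directions.

The excess held-out loss is the KL divergence from the population to the model. For aligned $W$ it equals

$$\tfrac12\sum_i[\theta_i-\log(1+\theta_i)]+\tfrac12\sum_j\big[\log\lambda_j-(1-1/\lambda_j)\,\mathbf u_j^\top\Sigma\mathbf u_j\big].$$

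For a non-memorizing scheme its limit is a sum over spikes. A spike $\theta\le a$ contributes at most $\gamma/4$, whatever the scheme. A spike $\theta=a\alpha$ with $\alpha>1$ contributes $\frac\gamma2\mathcal L(\alpha,\hat\lambda(c(\theta)))$, where

$$\mathcal L(\alpha,\lambda)=\gamma^{-1}\big[\theta-\log(1+\theta)+\log\lambda-\mu+\mu/\lambda\big].$$

This holds away from the finitely many jumps of $\hat\lambda$. Since $\hat\lambda$ is left-continuous, the jumps do not affect the *score*

$$R=\sup\big\{\mathcal L(\alpha,\hat\lambda(c(a\alpha))):\alpha>1,\ c(a\alpha)\le\kappa\big\}.$$

Let $\rho_{\rm stop}(K)$ be the infimum of $R$ over non-memorizing $K$-step schemes. Let $\rho_{\rm conv}(K)\ge\rho_{\rm stop}(K)$ be the infimum over those trained to convergence.

## 3 THE ANALYSIS AT THE EDGE OF THE SPECTRUM

### 3.1 Three assumptions

(i) Learning follows the expected, aligned flow (1) from a small start. (ii) The sampler is linear in the sense of §2.2. (iii) The data follow §2.3, with $\kappa\ge2$ and $\gamma$ below a small absolute constant.

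Every $O(\cdot)$ is uniform in $\kappa$ and $K$. The proofs are in Appendix A.

### 3.2 Step one — the loss is a mismatch of inflation

Measure precision and inflation in units of $a$,

$$x=\frac{\lambda-1}{a},\qquad e=\frac{\lambda\phi(\lambda)-1}{a}.$$

Exact sampling is $e=0$. Put $\ell(y)=y-1-\log y$ and

$$G(\alpha,e)=1-\frac1{2\alpha^2}+\frac12\Big(e-\frac2\alpha\Big)^2.$$

**Proposition 3.1** (The loss of one mode)**.** For every $\lambda\ge1$,

$$\mathcal L(\alpha,\lambda)=1-\frac1{2\alpha^2}+\frac{\ell(\mu/\lambda)}{\gamma}+O(a).\tag{2}$$

An unlearned mode has $\mathcal L(\alpha,1)\le\alpha^2/2$, with equality up to $O(a)$ for bounded $\alpha$. At an equilibrium $g(\lambda)=c(a\alpha)$, bounded $\mathcal L$ implies bounded $e$, and for bounded $e$,

$$\mathcal L=G(\alpha,e)+O(a),\tag{3}$$

$$\alpha+1/\alpha=x(1+ae)+e-a.\tag{4}$$

The best variance is $\lambda=\mu$, the Donoho–Gavish–Johnstone shrinker, and its score is $1+O(a)$. Taking the strongest spike in (2) shows that every scheme has $R\ge1-O(a)$. By (3) the ideal inflation is $e=2/\alpha$, which falls as the signal grows.

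### 3.3 Step two — a constant step inflates the wrong directions

**Proposition 3.2** (The price of a constant step)**.** Take the Langevin chain with a fixed step and any burn-in, window and chain count, trained to convergence. If it is non-memorizing, then with $\omega=c_{\rm edge}-1$ and $D=\frac12(1+\sqrt{1+4\omega\kappa})$,

$$R\ge1+\gamma^{-1}\,\ell\big(D/(1+2\gamma)^2\big)-O(a).$$

The right side tends to $1+2\kappa^2$ as $\gamma\to0$ at fixed $\kappa$.

### 3.4 Step three — what $K$ steps can buy

Define

$$q=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\quad K_0=\frac{\log(1/\gamma)}{4q},\quad K_1=\frac{\sqrt{\kappa-1}}{\gamma^{1/4}},\quad t=\frac K{K_1},\quad \varepsilon=\gamma^{1/4}\log\frac1\gamma.$$

**Theorem 3.3** (Two thresholds and two plateaus)**.** Under the assumptions of §3.1 the following hold.

**(i) First threshold.** For every $B$ there is $C_B$ such that $\rho_{\rm stop}(K)\le B$ implies $K\ge K_0-C_B\sqrt\kappa$. Conversely, if $K\ge K_0+\zeta\sqrt\kappa$ with $\zeta\ge0$, then

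$$\rho_{\rm conv}(K)\le3+O(a+\exp(-4\zeta)),\qquad \rho_{\rm stop}(K)\le\tfrac98+O(a+\exp(-4\zeta)).$$

**(ii) Plateaus and slopes.** For $K\ge2K_0+1$,

$$\rho_{\rm conv}(K)=3-16\sqrt2\,t+O(t^2+\varepsilon),\qquad \rho_{\rm stop}(K)=\tfrac98\big(1-\sqrt2\,t\big)+O(t^2+\varepsilon).$$

The lower bounds in these two formulas hold for every $K$.

### 3.5 Step four — a sampler that reaches the optimum

**Theorem 3.4** (Optimal worst-case loss without stopping)**.** Under the assumptions of §3.1 there is a linear sampler with at most $K_1$ steps that, trained to convergence, is non-memorizing and has $R=1+O(a)$. The fluctuation modes decay, and the loss bound holds, from any positive aligned amplitudes.

As $\gamma\to0$ its inflation is

$$e(x)=\frac2x\Big(1-\frac{\sin^2\sqrt{3x}}{3x}\Big).$$

**Corollary 3.5** (The cost of optimal generalization)**.** Fix a target score in $(1,3)$ for training to convergence, or in $(1,9/8)$ with early stopping. For small enough $\gamma$ and every $\kappa\ge2$, the fewest steps with which a non-memorizing linear scheme meets the target is $\Theta\big(\sqrt\kappa\,(N/n)^{1/4}\big)$.

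Indeed, Theorem 3.3(ii) keeps $t$ away from zero, and Theorem 3.4 shows that $t=1$ suffices.

## 4 RELATED WORK, DISCUSSION AND CONCLUSIONS

**Related work.** Sharp Gaussian analyses of Langevin samplers measure the distance to the target distribution (Perbost et al., 2026). Here the exact posterior is the wrong target. Onuki et al. (2017) and Lu et al. (2026) approximate spectral shrinkage rules by polynomials. In MCPC the polynomial $g$ is instead the inverse of the shrinker. That a small start makes linear networks learn modes in order is known (Saxe et al., 2014; Gidel et al., 2019), and Lemma 2.2 is that effect. Our lower bound passes from a net of points to an interval through Markov's inequality, as in Ehlich and Zeller (1964) and Nisan and Szegedy (1994).

**Conclusions, answering Q1–Q3.** **A1.** A constant step inflates strong modes most, where they need inflation least. Without early stopping this costs a factor of at least $1+2\kappa^2$ as $\gamma\to0$. **A2.** Between the two thresholds, extra steps buy nothing to leading order. Uniform inflation is already optimal there. **A3.** Bias alone reaches the optimal worst-case loss. The steps it needs grow as a power of the data size, whereas accurate posterior sampling needs only a logarithm.

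**Recommendation.** In this model, with a short inference budget, combine mild inflation with early stopping. Sample at temperature $1+\frac12\sqrt\gamma$, and stop when the threshold reaches $c(\frac32\sqrt\gamma)$. This scores $9/8$. Early-stopped exact sampling scores $\min_\alpha\max\{\alpha^2/2,G(\alpha,0)\}=3/2$.

**Limitations.** As in the source, alignment is assumed and the sampling noise is averaged out. The constructions use known $\gamma$, $\kappa$ and noise variance, and exact arithmetic. The lower bounds do not cover biased means, chains carried across updates, or adaptive samplers. The last group includes Metropolis and Lanczos methods, and the source's experimental rule that resets the step from $\lambda_{\max}(H)$. We do not determine the curve at intermediate $t$. The error $\varepsilon$ decays slowly, and we make no claim about small data sets.

## A THE THEORY, DERIVED

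We use $2/\sqrt\kappa\le q=O(1/\sqrt\kappa)$, $(K_0+1)/K_1=O(\varepsilon)$ and $a\le\varepsilon^2$ throughout. $T_d$ is the Chebyshev polynomial of degree $d$. If $\deg p\le d$ and $|p|\le M$ on $[u,v]$, the inequalities of Markov and Chebyshev (Borwein and Erdélyi, 1995) give

$$|p'|\le\frac{2d^2M}{v-u}\quad\text{on }[u,v],\tag{M}$$

$$|p(y)|\le M\,T_d\Big(1+2\frac{u-y}{v-u}\Big)\le M\cosh\Big(2d\sqrt{\frac{u-y}{v-u}}\Big)\quad\text{for }y<u.\tag{C}$$

### A.1 Samplers, stopping and the loss

*Proof of Lemma 2.1.* By induction on rounds, each deviation is $\sum_ip_i(H)\xi_i$ with $\deg p_i\le K$. Its covariance is $\sum_ip_i(H)^2$. Averaging over states and coefficients preserves nonnegativity and the degree bound.

Conversely, a nonnegative polynomial of degree at most $2K$ equals $p_1^2+p_2^2$ with $\deg p_i\le K$. Horner's rule computes $p_1(H)\xi_1+p_2(H)\xi_2$ with $K$ gradients. □

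*Proof of Lemma 2.2.* Near zero, $\log s_j$ grows at rate $c_j-g(1)+O(s_j^2)$. If $c_j<c_{\rm thr}$, then $s_j$ still tends to zero at the stopping time. If $c_j>c_{\rm thr}$, the mode reaches a small fixed level with a diverging amount of time left. It then increases to the first zero of $c_j-g$, which exists because $g\to\infty$. □

*Proof of Proposition 3.1.* By definition $\mathcal L(\alpha,\lambda)=\mathcal L(\alpha,\mu)+\ell(\mu/\lambda)/\gamma$. With $y=\gamma/(\theta+\gamma)=a/(\alpha+a)$ we have $\mu=(1+\theta)(1-y)$, so

$$\gamma\mathcal L(\alpha,\mu)=(1+\theta)y+\log(1-y)=\gamma(1-y)-y^2/2+O(y^3).$$

This gives (2). The unlearned case follows from $\gamma\mathcal L(\alpha,1)=\theta-\log(1+\theta)$.

At an equilibrium,

$$(1+ax)(1+ae)=c(\theta)=1+a(\alpha+1/\alpha)+a^2,$$

which is (4). Also $\mu/\lambda=(1+ae)/(1+a/\alpha)^2$. Bounded $\mathcal L$ forces $\mu/\lambda=1+O(a)$ by (2), hence bounded $e$. For bounded $e$ we get $\mu/\lambda=1+a(e-2/\alpha)+O(a^2)$, and expanding $\ell$ gives (3). □

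### A.2 The constant step

*Proof of Proposition 3.2.* At step size $h$, state $k\ge1$ has variance $2h\sum_{i<k}(1-h\lambda)^{2i}$. So $\phi\ge2h$. For $h\lambda\le1$,

$$\lambda\phi(\lambda)=\frac{\Phi(\lambda)}{1-h\lambda/2},$$

where $\Phi$ is the window mean of $1-(1-h\lambda)^{2k}$. On this range $\Phi$ is nondecreasing and at most one.

We claim that $\phi(1)\ge1+\omega$ implies $\lambda\phi(\lambda)\ge1+\omega\lambda$ for all $\lambda\ge1$. If $h\ge1$ this follows from $\phi\ge2h$ and $\omega\le1$. If $h<1$, then $1+\omega\le(1-h/2)^{-1}$, so $(1+\omega)h/2\ge\omega$ and $h\ge\omega$. For $h\lambda\ge1$ we get $\lambda\phi\ge2h\lambda\ge1+\omega\lambda$. For $h\lambda\le1$,

$$\lambda\phi(\lambda)\ge(1+\omega)\frac{1-h/2}{1-h\lambda/2}\ge(1+\omega)\Big(1+\frac{h(\lambda-1)}2\Big)\ge1+\omega\lambda.$$

Take the spike with $c(\theta)=\kappa$, so that $\theta\ge1/2$. Its variance $\lambda=\hat\lambda(\kappa)$ satisfies $\lambda(1+\omega\lambda)\le\kappa$, also when $\lambda=1$. Hence $\kappa/\lambda\ge D$ and $\mu/\lambda\ge D/(1+2\gamma)^2\ge1$. Apply (2). At fixed $\kappa$, $D=1+2a\kappa+o(a)$, which gives the limit. □

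### A.3 The lower bounds of Theorem 3.3

Fix a $K$-step scheme with $R\le B$, where $B\ge3$. Constants may depend on $B$. We may take $\gamma$ small depending on $B$, since otherwise $K_0=O(\sqrt\kappa)$ and (i) is trivial. Put $E(\lambda)=\lambda\phi(\lambda)-1$ and $v=\hat\lambda(\kappa)$.

The loss constrains $E$ only where a mode can come to rest. Since $g$ need not be monotone, these points may have gaps. We first show that the gaps are short.

**Resting points.** Put $\alpha_B=2\sqrt B$. Then $\mathcal L(\alpha_B,1)>B$, so $c(a\alpha_B)>c_{\rm thr}$. For $c\in[c(a\alpha_B),\kappa]$ the point $\hat\lambda(c)$ is therefore an equilibrium. By Proposition 3.1, $E=O(a)$ there, and so $\hat\lambda(c)=c(1+O(a))$. In particular $v=\kappa(1+O(a))$.

Given $\lambda\in[1,v]$, set $c=\min\{\kappa,(1+Ca)\lambda\}$ and $\lambda'=\hat\lambda(c)$. For a large enough constant $C$, we have $c\ge c(a\alpha_B)$ and

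$$\lambda\le\lambda'\le\lambda(1+O(a)).\tag{5}$$

Since $g$ first reaches $c$ at $\lambda'$, we also have $g(\lambda)\le c$. Hence $-1\le E\le Ca$ on $[1,v]$.

**Damping the large precisions.** Fix $\Lambda\ge2$. If $\Lambda\ge v$, put $w=1$ and $k=0$. Otherwise put

$$w(\lambda)=\frac{T_k\big(\frac{v+\Lambda-2\lambda}{v-\Lambda}\big)}{T_k\big(\frac{v+\Lambda-2}{v-\Lambda}\big)},\qquad k=\Big\lceil\sqrt{v/\Lambda}\,\log(2/\gamma)\Big\rceil.$$

The argument in the denominator is at least $1+\Lambda/v\ge\cosh\sqrt{\Lambda/v}$, so the denominator is at least $1/\gamma$. Thus $w(1)=1$, $w(0)\ge1$, $|w|\le1$ on $[1,v]$, and $|w|\le\gamma$ on $(\Lambda,v]$.

Let $P=wE$, of degree at most $d=2K+1+k$. Put $M=\max_{[1,v]}|P|$ and $\sigma_d=2d\sqrt{a/(v-1)}$. Then (M) gives $|P'|\le\sigma_d^2M/(2a)$.

For $\lambda>\Lambda$ we have $|P|\le\gamma$. For $\lambda\le\Lambda$, comparison with $\lambda'$ in (5) gives $|P(\lambda)|\le O(a)+O(\Lambda\sigma_d^2)M$. So, whenever $\Lambda\sigma_d^2$ is below a small constant,

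$$|P|=O(a),\qquad |P'|=O(\sigma_d^2)\qquad\text{on }[1,v].\tag{6}$$

**The first threshold.** Assume $K\le K_0$ and take $\Lambda=\gamma^{-1/4}$. Then $k=O(\sqrt\kappa)$ and $\Lambda\sigma_d^2=O(\gamma^{1/4}\log^2(1/\gamma))$, so (6) applies. Since $E(0)=-1$, (C) gives

$$1\le|P(0)|\le O(a)\,T_d\Big(\frac{v+1}{v-1}\Big)\le O(a)\exp\big(dq(1+O(a))\big).$$

Here $dq=O(\log(1/\gamma))$, so $dq\ge\log(1/a)-O(1)$. This is $K\ge K_0-O(\sqrt\kappa)$.

For part (ii), take $B=3$, $\Lambda=2$ and $\sigma=4t+\varepsilon$. We may assume $\sigma$ is small, because otherwise the error term makes the bound trivial. Let $e_0=E(1)/a$.

**Lemma A.1** (Inflation at the edge persists)**.** We have $e_0=O(1)$, and $e=e_0+O(\sigma^2)$ for bounded $x\ge0$. If $e_0\ge1/4$, then

$$R\ge1+\tfrac12\big(e_0-2\sigma\sqrt{e_0}\big)^2-O(\sigma^2+\varepsilon).$$

*Proof.* Here $k=O(\sqrt\kappa\log(1/\gamma))$, so $\sigma_d\le\sigma+O(\varepsilon)=O(\sigma)$ and (6) applies. It gives $e_0=O(1)$ and $we=e_0+O(\sigma^2x)$. By (M), $w=1-O(\varepsilon^2x)$. This proves the first claim.

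Put $\alpha_1=2/(\sigma\sqrt{e_0})$. Then $\alpha_1\ge\alpha_B$, and $a\alpha_1=O(\sqrt a)$, so $c(a\alpha_1)<\kappa$. Let $u=\hat\lambda(c(a\alpha_1))$. By (4), $(u-1)/a=\alpha_1+O(1)$.

Let $U$ be the supremum of $|e|$ over the resting points of spikes with $\alpha\ge\alpha_1$ and $c(a\alpha)\le\kappa$. If $\lambda\ge u$, then $\lambda'$ in (5) is such a point. So (5) and (6) on $\lambda\le2$, and the damping beyond, give $|P|\le a(U+O(\sigma^2))$ on $[u,v]$.

Apply (C) at $y=1$. The squared argument of the hyperbolic cosine is

$$\sigma_d^2\,(\alpha_1+O(1))\,(1+O(\sqrt a))\le\sigma^2\alpha_1+O(\sigma^2+\varepsilon).$$

Therefore $e_0\le U(1+\sigma/\sqrt{e_0})+O(\sigma^2+\varepsilon)$, and so $U\ge e_0-\sigma\sqrt{e_0}-O(\sigma^2+\varepsilon)$. All these spikes have $2/\alpha\le\sigma\sqrt{e_0}$. The supremum of $|e-2/\alpha|$ over them is thus at least $e_0-2\sigma\sqrt{e_0}-O(\sigma^2+\varepsilon)$. Now use (3). □

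**Training to convergence.** Non-memorization gives $e_0>2$. The bound of Lemma A.1 increases with $e_0$, so

$$R\ge3-4\sqrt2\,\sigma-O(\sigma^2+\varepsilon)=3-16\sqrt2\,t-O(t^2+\varepsilon).$$

**Early stopping.** Suppose $R=9/8-\Delta$ with $\Delta\ge0$, and recall that $R\ge1-O(a)$. Put $\alpha_0=\sqrt{2R}+Ca$, with $C$ so large that $\mathcal L(\alpha_0,1)>R$. This spike must be learned, and (3) gives

$$(e-2/\alpha_0)^2\le(\alpha_0-1/\alpha_0)^2+O(a).$$

So $e\ge3/\alpha_0-\alpha_0-O(a)$ at its resting point, where $x$ is bounded by (4).

The function $3/\alpha-\alpha$ lies above its tangent at $\alpha=3/2$, which has slope $-7/3$. Also $\alpha_0\le3/2-2\Delta/3+O(a)$. The first claim of Lemma A.1 then gives

$$e_0\ge\tfrac12+\tfrac{14}9\Delta-O(\sigma^2).$$

Use the tangent bounds $\sqrt{e_0}\le(e_0+\frac12)/\sqrt2$ and $y^2/2\ge y/2-1/8$ in the second claim. They yield

$$\tfrac98-\Delta\ge\tfrac98-\frac\sigma{\sqrt2}+\tfrac79(1-\sqrt2\,\sigma)\Delta-O(\sigma^2+\varepsilon).$$

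Hence $\Delta\le\frac{9\sqrt2}{32}\sigma+O(\sigma^2+\varepsilon)=\frac{9\sqrt2}8t+O(t^2+\varepsilon)$. □

### A.4 The upper bounds of Theorem 3.3

**An almost exact sampler.** For an integer $j\ge K_0$ put

$$\eta=\frac1{T_{2j+1}\big(\frac{\kappa+1}{\kappa-1}\big)}\le2\exp(-2jq),\qquad \phi_j(\lambda)=\frac{1+\gamma}{1-\eta}\cdot\frac{1-\eta\,T_{2j+1}\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)}{\lambda}.$$

The last numerator has the sign of $\lambda$. So $\phi_j$ is a nonnegative polynomial of degree $2j$. Moreover $\lambda\phi_j\ge1+\gamma$ on $[1,\infty)$, and $\lambda\phi_j=1+O(\gamma+\eta)$ on $[1,\kappa]$.

Every construction has the form $\phi=\phi_j\cdot(1+af)$. Here $f$ is a polynomial of degree $2k$ that is $O(1)$ on $[1,\kappa]$ and nonnegative on $[\kappa,\infty)$, with $1+af>0$ on $\mathbb R$. By Lemma 2.1 it takes $j+k$ steps. Since $g(\lambda)>\lambda$ for $\lambda\ge\kappa$, all relevant equilibria lie in $[1,\kappa]$. There

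$$f<e\le f+O(a+\eta/a).\tag{7}$$

**The plateaus.** Take $j=K$, so that $\eta/a\le2\exp(-4\zeta)$, and take $f\equiv e_0$. The function $G(\alpha,e_0)$ is convex in $1/\alpha$. On $\alpha\ge\alpha_0$ it is thus at most $\max\{G(\alpha_0,e_0),\,1+e_0^2/2\}$.

For training to convergence take $e_0=2+a$ and $\alpha_0=1$. By (7), $g(1)>c_{\rm edge}$. Up to $O(a+\eta/a)$, learned spikes cost at most $3$. To the same accuracy, unlearned ones have $\alpha+1/\alpha\le2$ and so cost at most $2$.

For early stopping take $e_0=1/2$, $\alpha_0=3/2$ and $c_{\rm thr}=c(a\alpha_0)$. Then

$$\alpha_0^2/2=G(\alpha_0,e_0)=1+e_0^2/2=9/8.$$

This threshold exceeds $g(1)$ when $\eta/a$ is small. Otherwise $\rho_{\rm stop}\le\rho_{\rm conv}$ suffices. This completes (i).

**The slopes.** Take $j=\lceil2K_0\rceil$, so that $\eta\le2\gamma$. Put $k=K-j$ and now $\sigma=4k/K_1=4t-O(\varepsilon)$. If $\sigma<\varepsilon$, or if $\sigma$ exceeds a small constant, the plateau construction already gives (ii). Assume neither. For $e_0\in[1/2,3]$ put

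$$x_0=\frac4{\sigma\sqrt{e_0}},\quad u=1+ax_0,\quad \beta=e_0-2\sigma\sqrt{e_0},\quad f(\lambda)=e_0\frac{T_{2k}\big(\frac{\kappa+u-2\lambda}{\kappa-u}\big)}{T_{2k}\big(\frac{\kappa+u-2}{\kappa-u}\big)}.$$

Since $2k$ is even, $f$ has the required signs, and $|f|\le e_0$ on $[1,\kappa]$. For $0\le x\le x_0$ the Chebyshev polynomial in the numerator equals

$$\cosh\Big(4k\operatorname{arsinh}\sqrt{\tfrac{u-\lambda}{\kappa-u}}\Big)=1+\tfrac12\sigma^2(x_0-x)+O(\sigma^2),$$

because $ax_0=O(\sqrt a)=O(\sigma)$. So on $[1,\kappa]$,

$$f=e_0(1-\sigma^2x/2)+O(\sigma^2)\ \text{ for }x\le x_0,\qquad |f|\le\beta+O(\sigma^2)\ \text{ for }x\ge x_0.$$

Also (M) gives $f\ge e_0(1-\sigma^2x/2)$ on all of $[1,\kappa]$. By (7), $e=f+O(\sigma^2)$. Consider an equilibrium with $\alpha\ge\alpha_0$.

- **Case $\alpha\le10$.** Then $x$ is bounded and $e=e_0+O(\sigma^2)$. By convexity, $\mathcal L\le\max\{G(\alpha_0,e_0),G(10,e_0)\}+O(\sigma^2)$. For small $\sigma$, $G(10,e_0)\le1+\beta^2/2$.
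- **Case $\alpha>10$ and $e\ge2/\alpha$.** If $x\ge x_0$, then $e-2/\alpha\le\beta+O(\sigma^2)$. Otherwise $x=\alpha+O(1)$ by (4). The same bound then follows from $e_0\sigma^2\alpha/2+2/\alpha\ge2\sigma\sqrt{e_0}$.
- **Case $\alpha>10$ and $e<2/\alpha$.** Then $f<1/5<e_0/2$, which forces $x\ge\sigma^{-2}\ge x_0$. By (4), $2/\alpha=O(\sigma^2)$. Hence $2/\alpha-e\le\beta+O(\sigma^2)$.

In every case (3) gives

$$\mathcal L\le\max\{G(\alpha_0,e_0),\,1+\beta^2/2\}+O(\sigma^2).$$

For training to convergence take $e_0=2+a$ and $\alpha_0=1$. Unlearned spikes are handled as before, so $R\le3-4\sqrt2\,\sigma+O(\sigma^2)$.

For early stopping put $\delta=3\sqrt2\,\sigma/16$, $\alpha_0=3/2-\delta$, $e_0=3/\alpha_0-\alpha_0$ and $c_{\rm thr}=c(a\alpha_0)$. Then $G(\alpha_0,e_0)=\alpha_0^2/2$, which also bounds the cost of unlearned spikes. Further, $\beta=1/2-3\delta+O(\sigma^2)$. So $R\le9/8-3\delta/2+O(\sigma^2)$. Substituting $\sigma=4t-O(\varepsilon)$ gives (ii). □

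### A.5 The optimal sampler

*Proof of Theorem 3.4.* **Construction.** Let $\nu$ be the least even integer with $\nu^2-1\ge3K_1^2$. Put $y=3x/(\nu^2-1)$, so that $y\in[0,1]$ for $\lambda\in[1,\kappa]$. Define the Fejér polynomial $F$ and the profile $J$ by

$$F=\frac{1-T_\nu(1-2y)}{2\nu^2y},\qquad J=\frac{2(1-F)}x.$$

Use the construction of A.4 with $j=\lceil2K_0\rceil$ and $f=(1+a/2)J$. The degree of $J$ is $\nu-2$. The number of steps is

$$j+\nu/2-1\le\big(\tfrac{\sqrt3}2+O(\varepsilon)\big)K_1\le K_1.$$

**Shape.** For $y=\sin^2\psi$ we have $F=\sin^2(\nu\psi)/(\nu^2\sin^2\psi)$. So $0\le F\le\min\{1,1/(3x)\}$ for $y\in[0,1]$.

The $\nu-1$ roots of $F$, with multiplicity, are $x_i=\frac13(\nu^2-1)\sin^2(\pi i/\nu)$. They are all at least $2$, since $\nu$ is large. Expanding at zero gives $F=1-x+\cdots$. Hence

$$F=\prod_i(1-x/x_i),\qquad \sum_i1/x_i=1.$$

It follows that $F\ge1$ for $x<0$. Since $\nu$ is even, $F<0$ for $y>1$. Thus $J\ge0$ on $\mathbb R$, as A.4 requires.

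On $0\le x\le2$, Bernoulli's inequality gives $(1-x/2)^{2/x_i}\le1-x/x_i\le\exp(-x/x_i)$. So $(1-x/2)^2\le F\le\exp(-x)$. For $\lambda\in[1,\kappa]$ we obtain

$$2-x\le J\le2-x/2\ \text{ for }x\le2,\qquad 4/3\le xJ\le2\ \text{ for }x\ge1.\tag{8}$$

**No memorization.** We have $g>(1+ax)(1+\omega J/2)$ on $[1,\infty)$, with $\omega=2a+a^2$. For $x\le1$, (8) bounds this product below by

$$1+\omega+x(a\omega-a^2)/2\ge c_{\rm edge}.$$

For $x\ge1$ and $\lambda\le\kappa$ it is at least $1+a(x+\frac4{3x})\ge1+4a/\sqrt3\ge c_{\rm edge}$. For $\lambda>\kappa$ it exceeds $2$. So $g>c_{\rm edge}$ on $[1,\infty)$, and fluctuation modes decay from any amplitude.

**Loss.** From a positive amplitude, a signal mode converges either to an equilibrium or to $\lambda=1$. The second case needs $c(\theta)\le g(1)$. Then $\alpha+1/\alpha\le2+O(a)$, and the cost is at most $\alpha^2/2<1$.

At an equilibrium, $e=J+O(a)$ by (7). By (3) it suffices to prove

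$$1/\alpha-O(a)\le J\le3/\alpha+O(a).\tag{9}$$

If $x\ge1/a$, both $J$ and $1/\alpha$ are $O(a)$, by (8) and (4). Otherwise (4) and $xJ\le2$ give $\alpha+1/\alpha=x+J+O(a)$.

- **Upper bound, $x\le2$.** By (8), $x+2J\le4$. So $J\le4-\alpha-1/\alpha+O(a)\le3/\alpha+O(a)$, because $\alpha+4/\alpha\ge4$.
- **Upper bound, $x\ge2$.** Here $J\le1$, so $\alpha J\le xJ+J^2+O(a)\le3+O(a)$.
- **Lower bound.** It is trivial if $J\ge1$. If $J<1$, then $x>1$ by (8), so
$$\alpha+1/\alpha\ge\frac4{3J}+J-O(a)\ge\frac1J+J.$$
Since $\alpha$ and $1/J$ both exceed one, $\alpha\ge1/J$.

This proves (9), so $R\le1+O(a)$. The reverse inequality holds for every scheme, by (2). □
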